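\documentclass[a4paper,conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\kket}[1]{|#1\rangle\!\rangle}
\newcommand{\vac}{\varnothing}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Emin}{\mathcal{E}_{\textnormal{min}}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{One Bit Costs $(\sqrt{2}-1)/2$ Photons on the Lossless Optical
  Channel with Free Quantum Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
  We determine the least expected number of photons with which quantum
  mechanics allows a uniformly distributed message to be sent. The
  channel is lossless, time and bandwidth are unlimited, and a
  noiseless quantum feedback link is available at no charge. The
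  infimum over all interactive schemes is $(\sqrt2-1)/2\approx0.207$
  photons for one bit, $(\sqrt M-1)/(\sqrt M+1)$ for one of $M\geq3$
  messages, and $1/3$ for one qubit. For every $M$ we also find the
  exact trade-off between energy and probability of error. If the
  feedback is classical and no entanglement is shared in advance, then
  one bit costs $1/4$ of a photon, and this can be approached with
  laser pulses, a local oscillator, and a photon counter.
\end{abstract}

\section{Introduction}

The lossless optical channel delivers to the receiver the quantum state
of the light that the transmitter emits. Its input is a system $X$
consisting of arbitrarily many modes. We write $\ket{\vac}$ for the
vacuum of $X$ and measure energy by the photon-number operator $\hat
n$, which satisfies
\begin{equation}
  \label{eq:N}
  \hat n \geq N := I-\ket{\vac}\bra{\vac}.
\end{equation}

Restricting the transmitter to laser light and the receiver to photon
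counting turns this channel into the Poisson channel. For the latter,
Asoodeh, Lapidoth, and Wang \cite{ALW} proved that, with feedback, one
bit costs $1/2$ of a photon and one of $M$ messages costs $(M-1)/M$.
Their converse relies on the detector being a photon counter, so it
does not tell us what a bit costs when the equipment is unrestricted.
Capacity does not tell us either, because long messages can be sent
with arbitrarily few photons per bit. It is not even evident that the
cost is positive: $K$ pulses of amplitude $1/K$ have a total energy of
only $1/K$, and one might hope to make their effects add coherently.
Here we remove the restrictions and compute the cost.

The message $m$ is uniform over $\{0,\ldots,M-1\}$. The transmitter,
Alice, and the receiver, Bob, have quantum memories $A$ and $B$ whose
initial joint state is arbitrary but does not depend on $m$. A
\emph{scheme} has a finite number $K$ of rounds. In each round Alice
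applies a quantum channel (a completely positive trace-preserving map),
which may depend on $m$, to everything she holds. It produces her new
memory and a system $X$, which goes to Bob. Bob applies a quantum
channel to $BX$. It produces his new memory and a feedback system $Y$,
which goes to Alice. After round $K$ Bob guesses $m$ by a measurement
$\{\Lambda_m\}$ on his memory. The Hilbert spaces are separable and may
change from round to round.

Given $m$, let $\omega_{m,k}$ be the state of $BX$ when the light of
round $k$ arrives, and let $\rho_{m,k}$ be the state of $B$ at the end
of that round. Then $\rho_{m,0}=\rho$ does not depend on $m$, and
\begin{equation}
  \label{eq:model}
  \tr_X\omega_{m,k}=\rho_{m,k-1},\qquad
  \rho_{m,k}=\Bc_k(\omega_{m,k}),
\end{equation}
where the quantum channel $\Bc_k$ does not depend on $m$. The
\emph{energy} of the scheme is
\begin{equation}
  \label{eq:energy}
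  \En=\frac1M\sum_{m,k}\tr\omega_{m,k}(I\otimes\hat n)
  \geq\frac1M\sum_{m,k}e_{m,k},
\end{equation}
where $e_{m,k}=\tr\omega_{m,k}(I\otimes N)$. As in \cite{ALW}, only the
forward light is charged for; feedback and local processing are free.
We write $\Emin(M,\eps)$ for the infimum of $\En$ over the schemes
whose average probability of error is at most $\eps$.

\section{Main Results}

\begin{theorem}
  \label{thm:bit}
  On the lossless optical channel with free quantum feedback, for
  $0\leq\eps\leq1/2$,
  \begin{equation}
    \Emin(2,\eps)=\frac{\sqrt{1+(1-2\eps)^2}-1}{2}.
  \end{equation}
  In particular, one bit costs $(\sqrt2-1)/2$ photons, whether the
  probability of error must be zero or need only tend to zero.
\end{theorem}

\begin{theorem}
  \label{thm:M}
  In the same setting, for $M\geq3$ and $0\leq\eps\leq1-1/M$,
  \begin{equation}
    \Emin(M,\eps)=\frac{\bigl(\sqrt{M(1-\eps)}-1\bigr)^2}{M-1}.
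  \end{equation}
  In particular, $\Emin(M,0)=(\sqrt M-1)/(\sqrt M+1)$.
\end{theorem}

A quantum feedback link supplies both interaction and entanglement.
The third theorem shows what each is worth alone.

\begin{theorem}
  \label{thm:restricted}
  Let one bit be sent over the lossless optical channel with
  probability of error at most $\eps\leq1/2$.

  \textnormal{(a)} If the memories start in a product state and the
  feedback is classical (over a countable alphabet), then the infimum
  of the energy is $(1-2\eps)^2/4$. For $\eps>0$ it can be approached
  with coherent states, displacements, and on--off photodetection.

  \textnormal{(b)} If the initial state is arbitrary but there is no
  feedback, then the infimum is $\sqrt2-1$, both at $\eps=0$ and in the
  limit $\eps\downarrow0$.
\end{theorem}

Part (a) allows both parties quantum memories, and it allows them to
build up entanglement through the forward channel. Without feedback or
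entanglement the cost is known to be $1/2$ \cite{VH}. The cost of a
reliable bit is therefore as follows.
\begin{center}
  \renewcommand{\arraystretch}{1.3}
  \begin{tabular}{l|cc}
    & no feedback & feedback\\ \hline
    no prior entanglement & $1/2$ & $1/4$ \ (classical)\\
    free entanglement & $\sqrt2-1$ & $(\sqrt2-1)/2$
  \end{tabular}
\end{center}
In the last entry it does not matter whether the feedback is classical
or quantum, since Bob can teleport.

At $\eps=1-1/M$ a blind guess suffices, so from now on we assume that
$\eps<1-1/M$.

\section{Coding Scheme}
\label{sec:scheme}

Alice and Bob start in a superposition of many equal slices, which they
decode one after the other. The light that decodes a slice is emitted
only from the part of the superposition that has just been decoded, and
mostly from the part in which the guess came out wrong. The same light
thus withdraws a wrong guess and signals for the next slice. We describe
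this for general $M$.

\begin{lemma}
  \label{lem:scheme}
  Let $P(j|m)$ be a stochastic matrix on $\{0,\ldots,M-1\}$, and let
  $v_{jm}\in\mathbb{R}^n$ be vectors of norm at most one. Suppose that
  the numbers
  \begin{equation*}
    w_{jm}=\sqrt{P(j|m)+\|v_{jm}\|^2}
  \end{equation*}
  are positive and that, for all $m\neq m'$,
  \begin{equation}
    \label{eq:gram}
    1+\sum_j\langle v_{jm},v_{jm'}\rangle=\sum_j w_{jm}w_{jm'}.
  \end{equation}
  Then for every $L\geq1$ there is a scheme with $L+1$ rounds that,
  given $m$, errs with probability at most $1-P(m|m)$ and has energy at
  most
  \begin{equation}
    \label{eq:cost}
    \sum_j\|v_{jm}\|^2+\frac{M+1}{L+M}.
  \end{equation}
\end{lemma}

\begin{IEEEproof}
  By the definition of $w_{jm}$, \eqref{eq:gram} also holds for $m=m'$.

  Each memory has an orthonormal basis labeled by the symbols $l$, for
  $1\leq l\leq L$, and the pairs $(l,j)$, for $0\leq l\leq L$ and
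  $0\leq j<M$. The label $l$ stands for an undecoded slice, and $(l,j)$
  for a slice with guess $j$. For a label $x$ let
  $\kket{x}=\ket{x}_A\ket{x}_B$. The system $X$ has $M$ groups of $n$
  modes, and $\ket{j;v}$ is the one-photon vector in group $j$ with
  amplitudes $v\in\mathbb{R}^n$.

  Fix $m$. Put $u_{0,j}=1$, put $u_{l,j}=w_{jm}$ for $l\geq1$, and let
  $\tilde u_{l,j}=(u_{l,j}^2-\|v_{jm}\|^2)^{1/2}$. We arrange that
  before round $k$, for $1\leq k\leq L+1$, the joint state is
  $(L+M)^{-1/2}\Psi_k$, where
  \begin{multline}
    \label{eq:invariant}
    \Psi_k=\sum_{l=k}^{L}\kket{l}+\sum_j u_{k-1,j}\kket{k-1,j}\\
    +\sum_{l=0}^{k-2}\sum_j\tilde u_{l,j}\kket{l,j}.
  \end{multline}
  The vector $\Psi_1$ does not depend on $m$, so it is a legitimate
  initial state. Round $k\leq L$ has three steps.

  First, Alice applies the map that sends $\ket{k-1,j}_A$ to
  \begin{equation*}
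    \frac{\tilde u_{k-1,j}\ket{k-1,j}_A\ket{\vac}
      +\ket{k}_A\ket{j;v_{jm}}}{u_{k-1,j}}
  \end{equation*}
  and every other $\ket{x}_A$ to $\ket{x}_A\ket{\vac}$. These images
  are orthonormal, so the map is an isometry. The expected number of
  photons emitted is $\sum_j\|v_{jm}\|^2/(L+M)$. The coefficient of
  $\kket{k-1,j}$ has become $\tilde u_{k-1,j}$, and the terms in which
  Alice's label is $k$ add up to $\ket{k}_A\otimes\phi_m$, where
  \begin{equation*}
    \phi_m=\ket{k}_B\ket{\vac}+\sum_j\ket{k-1,j}_B\ket{j;v_{jm}}.
  \end{equation*}

  Second, Bob applies a unitary that takes every $\phi_m$ to
  \begin{equation*}
    \psi_m=\sum_j w_{jm}\ket{k,j}_B\ket{\vac}
  \end{equation*}
  and that fixes $\ket{x}_B\ket{\vac}$ for all labels $x$ other than
  $k$ and the pairs $(k,j)$. One unitary does this for all $m$, because
  the families $\{\phi_m\}$ and $\{\psi_m\}$ have the same Gram matrix
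  by \eqref{eq:gram}, and both are orthogonal to the vectors that are
  to be fixed. The system $X$ is now in the vacuum and is discarded.

  Third, Bob prepares $Y$ coherently in the basis state $\ket{j}$ if
  his label is $(k,j)$ and in a further basis state $\ket{\bot}$
  otherwise, and feeds it back. Alice exchanges $\ket{k}_A\ket{j}_Y$
  with $\ket{k,j}_A\ket{\bot}_Y$ for every $j$. Now $Y$ is in the state
  $\ket{\bot}$, and the memories are described by $\Psi_{k+1}$.

  In round $L+1$ both parties measure their labels and obtain the same
  pair $(l,j)$. Each pair with $1\leq l\leq L-1$ has probability
  $P(j|m)/(L+M)$, and on such a pair Bob guesses $j$. With the
  remaining probability $(M+1)/(L+M)$ we have $l\in\{0,L\}$. Alice then
  sends one photon in group $m$, from which Bob learns $m$. Adding up
  the energies of the rounds gives \eqref{eq:cost}.
\end{IEEEproof}

To send one bit, define $\theta>0$ and $c$ by
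\begin{equation}
  \label{eq:theta}
  \sinh\theta=1-2\eps,\qquad c=\cosh\theta,
\end{equation}
so that Theorem~\ref{thm:bit} asserts that $\Emin(2,\eps)=(c-1)/2$. Let
$P$ be the binary symmetric channel with crossover probability $\eps$.
Take $n=1$, with $v_{jm}=(-1)^m\alpha$ for $j\neq m$ and
$v_{mm}=(-1)^m\beta$, where $\alpha,\beta\in(0,1)$ are given by
\begin{equation*}
  \alpha^2=\frac{c-1}{4c}\,e^{\theta},\qquad
  \beta^2=\frac{c-1}{4c}\,e^{-\theta}.
\end{equation*}
From $e^{\pm\theta}=c\pm(1-2\eps)$ we obtain
\begin{equation*}
  \eps+\alpha^2=\frac{c+1}{4c}\,e^{-\theta},\qquad
  1-\eps+\beta^2=\frac{c+1}{4c}\,e^{\theta}.
\end{equation*}
The right side of \eqref{eq:gram} is therefore $(c+1)/(2c)$, and so is
its left side $1-2\alpha\beta$. Since $\alpha^2+\beta^2=(c-1)/2$,
letting $L\to\infty$ proves the direct part of Theorem~\ref{thm:bit}.

\section{Converse}
\label{sec:converse}

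We carry an observable of Bob's backward through the scheme, in such a
way that each round is paid for by its energy with no remainder term.
The resulting bound does not depend on the number of rounds.

If $T$ is bounded, positive, and invertible, and $V$ is an isometry,
then
\begin{equation}
  \label{eq:proj}
  V(V^\dagger TV)^{-1}V^\dagger\leq T^{-1},
\end{equation}
because $T^{1/2}V(V^\dagger TV)^{-1}V^\dagger T^{1/2}$ is an orthogonal
projection. Applied to a Stinespring isometry of a quantum channel
$\Bc$, this yields Choi's inequality \cite{Choi} for the adjoint map:
\begin{equation}
  \label{eq:choi}
  \Bc^\dagger(T)^{-1}\leq\Bc^\dagger(T^{-1}).
\end{equation}
We shall also apply \eqref{eq:proj} to the isometry
$J\xi=\xi\otimes\ket{\vac}$ from $B$ to $BX$, which satisfies
$JJ^\dagger=I-I\otimes N$.

With $\theta$ and $c$ as in \eqref{eq:theta}, call an operator $Z$
\emph{admissible} if $e^{-\theta}I\leq Z\leq e^{\theta}I$. An
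admissible $Z$ satisfies
\begin{equation}
  \label{eq:sum}
  2I\leq Z+Z^{-1}\leq 2cI.
\end{equation}
The following lemma removes $X$ from an operator and from its inverse
at the same time.

\begin{lemma}
  \label{lem:key}
  For every admissible $Z$ on $BX$ there is an admissible $W$ on $B$
  such that
  \begin{align}
    W\otimes I&\leq Z+2c\,I\otimes N,\label{eq:key1}\\
    W^{-1}\otimes I&\leq Z^{-1}+2c\,I\otimes N.\label{eq:key2}
  \end{align}
\end{lemma}

\begin{IEEEproof}
  For admissible $W$ define
  \begin{align*}
    \Phi(W)&=J^\dagger(Z^{-1}+W\otimes N)^{-1}J,\\
    \tilde\Phi(W)&=J^\dagger(Z+W^{-1}\otimes N)^{-1}J.
  \end{align*}
  We first show that these two operators are inverses of each other.
  Given a vector $\xi$, let $x=(Z+W^{-1}\otimes N)^{-1}J\xi$ and
  \begin{equation*}
    y=Zx=J\xi-(W^{-1}\otimes N)x.
  \end{equation*}
  Since $(I\otimes N)J=0$, we have $J^\dagger y=\xi$ and $(W\otimes
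  N)y=-(I\otimes N)x$. Hence
  \begin{equation*}
    (Z^{-1}+W\otimes N)y=JJ^\dagger x=J\tilde\Phi(W)\xi,
  \end{equation*}
  and so $\xi=J^\dagger y=\Phi(W)\tilde\Phi(W)\xi$. Both operators are
  positive and at most $e^\theta I$. Being mutually inverse, they are
  admissible.

  We next show that $\Phi$ has a fixed point. For admissible $W$ and
  $W'$ write $W\sim_r W'$ if $W\leq(1+r)W'$ and $W'\leq(1+r)W$. This
  relation implies $\|W-W'\|\leq re^\theta$, and it always holds for
  $r=e^{2\theta}$. From $W'\otimes N\leq e^{2\theta}Z^{-1}$ we get
  \begin{equation*}
    W'\otimes N\leq q\,(Z^{-1}+W'\otimes N),\qquad
    q=\frac{e^{2\theta}}{1+e^{2\theta}}.
  \end{equation*}
  Thus $W\sim_r W'$ implies
  \begin{equation*}
    Z^{-1}+W\otimes N\leq(1+qr)(Z^{-1}+W'\otimes N),
  \end{equation*}
  and likewise with $W$ and $W'$ exchanged. Taking inverses gives
  $\Phi(W)\sim_{qr}\Phi(W')$. As $q<1$, the iterates
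  $I,\Phi(I),\Phi(\Phi(I)),\ldots$ converge in norm to an admissible
  $W$. Since $\Phi$ is norm-continuous, $\Phi(W)=W$, and therefore
  $\tilde\Phi(W)=W^{-1}$.

  For this $W$, inequality \eqref{eq:proj} with $V=J$ and
  $T=(Z+W^{-1}\otimes N)^{-1}$ reads
  \begin{equation*}
    W\otimes\ket{\vac}\bra{\vac}\leq Z+W^{-1}\otimes N.
  \end{equation*}
  Adding $W\otimes N$ to both sides and using \eqref{eq:sum} gives
  \eqref{eq:key1}. The choice $T=(Z^{-1}+W\otimes N)^{-1}$ gives
  \eqref{eq:key2} in the same way.
\end{IEEEproof}

Now take any scheme for one bit with probability of error at most
$\eps$. Set
\begin{equation*}
  Z_K=e^{-\theta}\Lambda_0+e^{\theta}\Lambda_1.
\end{equation*}
If $Z_k$ is admissible, then so is $\Bc_k^\dagger(Z_k)$, because
$\Bc_k^\dagger$ is positive and unital. Let $Z_{k-1}$ be the operator
that Lemma~\ref{lem:key} assigns to $\Bc_k^\dagger(Z_k)$, and define
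\begin{equation*}
  G_k=\tfrac12\bigl(\tr\rho_{0,k}Z_k+\tr\rho_{1,k}Z_k^{-1}\bigr).
\end{equation*}
Take the expectation of \eqref{eq:key1} in $\omega_{0,k}$ and that of
\eqref{eq:key2} in $\omega_{1,k}$. By \eqref{eq:model} and
\eqref{eq:choi},
\begin{equation}
  \label{eq:step}
  G_{k-1}\leq G_k+c\,(e_{0,k}+e_{1,k}).
\end{equation}
At the start $\rho_{0,0}=\rho_{1,0}$, so $G_0\geq1$ by \eqref{eq:sum}.
At the end, $\Lambda_0+\Lambda_1=I$ and the convexity of $1/x$ give
$Z_K^{-1}\leq e^{\theta}\Lambda_0+e^{-\theta}\Lambda_1$, so
\begin{equation*}
  G_K\leq(1-\eps)e^{-\theta}+\eps e^{\theta}=c-\sinh^2\theta.
\end{equation*}
Summing \eqref{eq:step} over $k$ and using \eqref{eq:energy}, we find
\begin{equation*}
  2c\,\En\geq1+\sinh^2\theta-c=c^2-c.
\end{equation*}
Hence $\En\geq(c-1)/2$, and Theorem~\ref{thm:bit} is proved.

\section{Sending $\log_2 M$ Bits}
\label{sec:M}

Let $M\geq3$ and $g=\sqrt{M(1-\eps)}$, so that $1<g\leq\sqrt M$.
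Theorem~\ref{thm:M} asserts that $\Emin(M,\eps)=(g-1)^2/(M-1)$.

We begin with the converse. Fix $t>0$ and let $f(x)=t/(t+x)$. For a
bounded $\Gamma\geq0$ on $BX$, inequality \eqref{eq:proj} with
$T=I+\Gamma/t$ gives $f(J^\dagger\Gamma
J)\otimes\ket{\vac}\bra{\vac}\leq f(\Gamma)$. Since $f\leq1$ on
$[0,\infty)$, it follows that
\begin{equation}
  \label{eq:resolvent}
  f(J^\dagger\Gamma J)\otimes I\leq f(\Gamma)+I\otimes N.
\end{equation}
Given a scheme, define
\begin{equation*}
  \Lambda_{m,K}=\Lambda_m,\qquad
  \Lambda_{m,k-1}=J^\dagger\Bc_k^\dagger(\Lambda_{m,k})J.
\end{equation*}
For each $k$ these operators are positive and sum to $I$. They describe
the guess that Bob would reach if he received only vacuum after round
$k$. Take $\Gamma=\Bc_k^\dagger(\Lambda_{m,k})$ in
\eqref{eq:resolvent}. By \eqref{eq:choi},
$f(\Gamma)\leq\Bc_k^\dagger(f(\Lambda_{m,k}))$, so the expectation in
$\omega_{m,k}$ yields
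\begin{equation*}
  \tr\rho_{m,k-1}f(\Lambda_{m,k-1})
  \leq\tr\rho_{m,k}f(\Lambda_{m,k})+e_{m,k}.
\end{equation*}
We sum over $k$ and average over $m$:
\begin{equation*}
  \frac1M\sum_m\tr\rho f(\Lambda_{m,0})
  \leq\frac1M\sum_m\tr\rho_{m,K}f(\Lambda_m)+\En.
\end{equation*}
The convex function $f$ lies above its tangent at $1/M$, so the left
side is at least $f(1/M)$. On $[0,1]$ it lies below its chord
$1-x/(1+t)$, so the average on the right is at most $1-(1-\eps)/(1+t)$.
Therefore
\begin{equation}
  \label{eq:Mbound}
  \En\geq\frac{1-\eps}{1+t}-\frac{1}{1+Mt}.
\end{equation}
For $t=(M-g)/(M(g-1))$ the two fractions equal $g(g-1)/(M-1)$ and
$(g-1)/(M-1)$, and the converse follows.

For the direct part we use Lemma~\ref{lem:scheme} with $P(m|m)=1-\eps$
and $P(j|m)=\eps/(M-1)$ for $j\neq m$. Let $a=(g-1)/(M-1)$. For each
$j$ let $v_{jj}=0$, and let the $M-1$ vectors $v_{jm}$ with $m\neq j$
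form a centered regular simplex in $\mathbb{R}^{M-2}$, with norms $a$
and mutual inner products $-a^2/(M-2)$. The identity
\begin{equation*}
  M(g-1)^2+(M-1)(M-g^2)=(M-g)^2
\end{equation*}
shows that
\begin{equation*}
  w_{mm}=\frac{g}{\sqrt M},\qquad
  w_{jm}=\frac{M-g}{(M-1)\sqrt M}\quad(j\neq m).
\end{equation*}
Every row and column of $(w_{jm})$ thus sums to $\sqrt M$. View the two
sides of \eqref{eq:gram} as matrices indexed by $(m,m')$. Their
diagonals agree, and each is constant off the diagonal. Both have row
sums $M$, the left side because $\sum_{m'}v_{jm'}=0$. Hence they are
equal. As $L\to\infty$, the bound \eqref{eq:cost} tends to
$(M-1)a^2=(g-1)^2/(M-1)$. This proves Theorem~\ref{thm:M}.

A centered simplex needs at least two vertices, so this construction
fails for $M=2$. The bound \eqref{eq:Mbound} remains valid there, but
at $\eps=0$ it gives only $3-2\sqrt2\approx0.172$. That is why one bit
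needs Lemma~\ref{lem:key}.

Theorem~\ref{thm:M} also gives the cost of quantum information.
Consider schemes that implement the identity channel on a system of
dimension $d\geq2$, and charge each for its worst input. Teleportation
\cite{Tele} turns a zero-error scheme for $d^2$ equiprobable messages
into such a scheme, and dense coding \cite{Dense} does the reverse.
Neither adds any energy, since entanglement is free. The infimum of the
energy is therefore
\begin{equation}
  \Emin(d^2,0)=\frac{d-1}{d+1},
\end{equation}
which for a qubit is one third of a photon.

\section{Classical Feedback and No Feedback}
\label{sec:restricted}

Both converses in Theorem~\ref{thm:restricted} split a positive
trace-class operator $\omega_m$ on $BX$ according to whether $X$ is in
the vacuum. Abbreviating $I\otimes N$ to $N$, we write
\begin{equation}
  \label{eq:split}
  \sigma_m=J^\dagger\omega_mJ,\qquad\tau_m=\tr_X(N\omega_mN),
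\end{equation}
so that $\tr_X\omega_m=\sigma_m+\tau_m$. Let $s_m=\tr\sigma_m$ and
$e_m=\tr\tau_m$.

\subsection{Classical Feedback}

For the direct part let $\eps>0$. Alice first sends a coherent pulse of
small energy $\mu$ if $m=1$ and nothing if $m=0$. Bob's provisional
guess is $1$ if his detector clicks and $0$ otherwise. It is wrong with
probability $p_0=e^{-\mu}/2\in(\eps,1/2)$. Bob feeds back his
provisional guess after every round.

Fix a small $h>0$, and let $p\in(\eps,p_0]$ be the unconditional
probability that the current guess is wrong. Alice sends the coherent
state of amplitude $-ph$ if the guess is right and of amplitude
$(1-p)h$ if it is wrong. The expected energy is $p(1-p)h^2$. Bob
displaces the field by $2p(1-p)h/(1-2p)$, which turns the two
amplitudes into $ph/(1-2p)$ and $(1-p)h/(1-2p)$, and he reverses his
guess if the detector clicks. A field of amplitude $z$ causes a click
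with probability $1-e^{-z^2}$, so the new probability of error is
\begin{align*}
  p'&=p+\frac{(1-p)p^2-p(1-p)^2}{(1-2p)^2}\,h^2+O(h^4)\\
  &=p-\frac{p(1-p)}{1-2p}\,h^2+O(h^4),
\end{align*}
uniformly in $p\in[\eps,p_0]$. The energy of the round is thus
$1+O(h^2)$ times the decrease of $p(1-p)$. After finitely many rounds
$p$ enters $[\eps-O(h^2),\eps]$, and we stop. As $h\downarrow0$ the
total energy tends to $\mu/2+p_0(1-p_0)-\eps(1-\eps)$, and as
$\mu\downarrow0$ this tends to
\begin{equation}
  \label{eq:quarter}
  \tfrac14-\eps(1-\eps)=\tfrac14(1-2\eps)^2.
\end{equation}
For zero error, run this scheme with a small positive $\eps$ and then
let Alice send a single photon if the guess is still wrong. The extra
energy is at most $\eps$.

For the converse we may assume that Bob's initial state is pure, that
he discards nothing, and that his last feedback symbol includes his
guess. Each of his operations then has a single Kraus operator $R_z$
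for each feedback symbol $z$, with $\sum_zR_z^\dagger R_z=I$. For a
feedback history $y$, let $\rho_m^y$ be the state of everything that
Bob holds, scaled so that its trace is the joint probability of $m$ and
$y$. We follow the quantity
\begin{equation*}
  Q=\sum_y\frac{\tr\rho_0^y\rho_1^y}{\tr(\rho_0^y+\rho_1^y)},
\end{equation*}
omitting histories of probability zero. Initially $Q=1/4$. At the end,
let $\eps_y$ be the probability of error given $y$. From
$\tr\rho_0^y\rho_1^y\leq\tr\rho_0^y\tr\rho_1^y$ and concavity we get
\begin{equation*}
  Q\leq\sum_y\Pr(y)\,\eps_y(1-\eps_y)\leq\eps(1-\eps).
\end{equation*}

Bob's operations do not decrease $Q$. Indeed, fix $y$, let $\omega_m$
be his scaled state before the operation, and let
$\omega_m^z=R_z\omega_mR_z^\dagger$. The triangle inequality for the
Hilbert--Schmidt norm gives
\begin{equation*}
  \sqrt{\tr\omega_0\omega_1}
  \leq\sum_z\bigl\|\sqrt{\omega_0}R_z^\dagger R_z\sqrt{\omega_1}\bigr\|_2
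  =\sum_z\sqrt{\tr\omega_0^z\omega_1^z},
\end{equation*}
and the Cauchy--Schwarz inequality then gives
\begin{equation*}
  \frac{\tr\omega_0\omega_1}{\tr(\omega_0+\omega_1)}
  \leq\sum_z\frac{\tr\omega_0^z\omega_1^z}{\tr(\omega_0^z+\omega_1^z)}.
\end{equation*}

It remains to consider the arrival of the light. For fixed $y$ it
replaces $\rho_m^y$ by an operator $\omega_m$ with
$\tr_X\omega_m=\rho_m^y$. The off-diagonal block $\gamma_m=N\omega_mJ$
is the product of $N\sqrt{\omega_m}$ and $\sqrt{\omega_m}J$, so
$\|\gamma_m\|_2^2\leq s_me_m$. Hence
\begin{align*}
  \tr\omega_0\omega_1
  &\geq\tr\sigma_0\sigma_1+2\operatorname{Re}\tr\gamma_0^\dagger\gamma_1\\
  &\geq\tr\sigma_0\sigma_1-s_0e_0-s_1e_1,\\
  \tr\rho_0^y\rho_1^y
  &\leq\tr\sigma_0\sigma_1+s_0e_1+s_1e_0+e_0e_1.
\end{align*}
Subtracting, we obtain
\begin{equation*}
  \tr\rho_0^y\rho_1^y-\tr\omega_0\omega_1
  \leq(e_0+e_1)\tr(\rho_0^y+\rho_1^y).
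\end{equation*}
The term of $Q$ that belongs to $y$ thus drops by at most $e_0+e_1$,
and $Q$ drops by at most the average energy of the round. The total
energy is therefore at least \eqref{eq:quarter}, which proves Part~(a).

\subsection{No Feedback}

The direct part uses a two-qutrit scheme of the kind found by Roch i
Carceller and Tavakoli \cite{RT}. Let $r=\sqrt2-1$, and let the shared
state be proportional to $\sqrt{2r}\,\kket{*}+\kket{0}+\kket{1}$. Write
$\bar m=1-m$, and let $\ket{1_j}$ denote one photon in mode $j$. Alice
applies the isometry
\begin{align*}
  \ket{*}&\mapsto\ket{*}\ket{\vac},\qquad
  \ket{\bar m}\mapsto(-1)^m\ket{*}\ket{1_{\bar m}},\\
  \ket{m}&\mapsto\sqrt{1-r^2}\,\ket{m}\ket{\vac}
  +(-1)^mr\ket{*}\ket{1_m}.
\end{align*}
The state of $BX$ is then supported on the span of $\ket{m}\ket{\vac}$
and
\begin{equation*}
  \sqrt{2r}\,\ket{*}\ket{\vac}
  +(-1)^m\bigl(r\ket{m}\ket{1_m}+\ket{\bar m}\ket{1_{\bar m}}\bigr).
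\end{equation*}
The four vectors obtained for $m=0,1$ are mutually orthogonal, so Bob
makes no error. The energy is $(1+r^2)/(2+2r)=\sqrt2-1$.

For the converse, Bob may postpone all his operations, so we may assume
that there is a single round, with states $\omega_0$ and $\omega_1$.
For positive trace-class operators $S_0$ and $S_1$ let
$F=\|\sqrt{S_0}\sqrt{S_1}\|_1$, $D=\frac12\|S_0-S_1\|_1$, and
$\bar s=\frac12\tr(S_0+S_1)$. The fidelity $F$ does not decrease under
partial traces, and the Fuchs--van de Graaf inequalities
\cite{FvdG,Watrous} read
\begin{equation}
  \label{eq:fvdg}
  \bar s-D\leq F\leq\sqrt{\bar s^2-D^2}.
\end{equation}
(The first follows from the Powers--St{\o}rmer inequality and the
second from Uhlmann's theorem. Neither proof needs unit traces.)

Insert $I=JJ^\dagger+N$ between the factors of
$\sqrt{\omega_0}\sqrt{\omega_1}$. By polar decomposition the two terms
have trace norms $F(\sigma_0,\sigma_1)$ and
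$F(N\omega_0N,N\omega_1N)\leq F(\tau_0,\tau_1)$. Since
$\sigma_0+\tau_0=\sigma_1+\tau_1=\rho$, the pairs $(\sigma_0,\sigma_1)$
and $(\tau_0,\tau_1)$ have the same distance $D$. With
$\bar e=(e_0+e_1)/2\leq\En$, \eqref{eq:fvdg} now gives
\begin{align*}
  F(\omega_0,\omega_1)
  &\geq F(\sigma_0,\sigma_1)-F(\tau_0,\tau_1)\\
  &\geq1-\bar e-D-\sqrt{\bar e^2-D^2}\\
  &\geq1-(1+\sqrt2)\,\bar e.
\end{align*}
A probability of error of at most $\eps$ requires
$D(\omega_0,\omega_1)\geq1-2\eps$, and hence
$F(\omega_0,\omega_1)\leq2\sqrt{\eps(1-\eps)}$. We conclude that
\begin{equation*}
  \En\geq(\sqrt2-1)\bigl(1-2\sqrt{\eps(1-\eps)}\bigr),
\end{equation*}
which proves Part~(b).

\section{Discussion}

The half photon of \cite{ALW} is a property of direct detection. A
local oscillator halves it, and entanglement lowers it to
$(\sqrt2-1)/2$. The other conclusion of \cite{ALW}, that one photon
suffices for a message of any length, cannot be improved: by
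Theorem~\ref{thm:M}, $\Emin(M,\eps)\to1-\eps$ as $M\to\infty$.

The closest earlier work concerns a single round. Van Himbeeck et al.\
\cite{VH} characterized binary signaling under a bound on the
non-vacuum probability when no entanglement is shared. Roch i Carceller
and Tavakoli \cite{RT} and D'Avino et al.\ \cite{DSAA} discovered that
entanglement helps if the encoding is not unitary, and they gave
numerical evidence that a pair of qutrits is optimal.
Theorem~\ref{thm:restricted}(b) proves this at zero error. For many
rounds, Griffiths \cite{Griffiths} bounded the channel usage of
single-particle schemes such as the ``counterfactual'' protocol of
\cite{SLAZ}, charging for both directions. Theorem~\ref{thm:bit} covers
arbitrary states and memories, and it charges only for the light that
leaves the sender.

Several of our tools have antecedents. Processing equal slices in turn
while handing a catalyst from each to the next is the method of Belovs
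and Yolcu \cite{BY} for quantum query algorithms. In
Lemma~\ref{lem:scheme} the catalyst is drawn from the decoder's output.
Propagating operators backward through a protocol, and the use of
resolvents in doing so, go back to the analysis of coin flipping by
Kitaev and Mochon \cite{Mochon}. The quantity $G_k$ is Alberti's
variational expression for the fidelity \cite{Alberti}, with the
spectrum of the test operator confined to an interval. The identity
$\Phi(W)\tilde\Phi(W)=I$ is the duality between the impedance and the
admittance of a terminated network. The laser scheme combines Dolinar's
receiver \cite{Dolinar} with signals of zero conditional mean, as used
on the Gaussian channel with feedback \cite{Turin,PPV}.

Our lower bounds survive dark current and other receiver noise, which
Bob could simulate. On a pure-loss channel of transmissivity $\eta$
they apply to the received energy, because the loss can be regarded as
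part of Alice's operation. Since loss only rescales coherent states, a
bit with vanishing probability of error costs exactly $1/(4\eta)$
transmitted photons in the setting of
Theorem~\ref{thm:restricted}(a). With quantum feedback its cost lies
between $(\sqrt2-1)/(2\eta)$ and $1/(4\eta)$, so at any loss the laser
scheme is within $0.82$~dB of the best quantum scheme. We do not know
the exact value for $\eta<1$, nor the cost of $M\geq3$ messages with
classical feedback and no prior entanglement.

\end{document}
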